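\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\title{\bfseries A Bayesian-or-Linear Dichotomy for Coherent\\ Martingale Posterior Cox Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Martingale posteriors quantify uncertainty about the intensity of a Cox process through a predictive rule instead of a prior. We determine how much freedom this gives. Consider a positive, continuous predictive intensity that depends only on the survey effort and the unordered pattern of events, and that is a martingale whichever subregion is surveyed next. Assume that it is irreducible, so that information can pass between any two locations. We prove that it is either the exact posterior mean of a Cox process or a linear smoother built from Green functions of Markov chains. Conversely, all these smoothers have the martingale property, although the only irreducible one that comes from a prior is the gamma--Poisson model. On Euclidean windows the linear alternative is narrow. A rule as above must be Bayesian if its predictions are differentiable and learn the shape of the intensity, or if it is homogeneous and isotropic in dimension at least two. On an interval, a linear rule gives a martingale posterior with closed-form updates. When tuned to a known Sobolev smoothness $\beta\le2$ it contracts at the minimax rate, and for $\beta<3/2$ it gives asymptotically exact credible intervals for smooth linear functionals.
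\end{abstract}

\section{Introduction}

A Cox process is a Poisson process with a random intensity (Cox, 1955). Its posterior is rarely available in closed form, and much work has gone into sampling or approximating it. Rooijakkers and Fong (2026) take another route with the Martingale Posterior Cox Process (MPCP). They specify how the predicted intensity responds to each event, impute the events that would be seen by waiting longer, and use the limiting intensity as a posterior draw. The only consistency required is that predictions form a martingale.

Point patterns raise two further issues. First, the events have no order. The copula recursion behind MPCP needs one, and is averaged over random permutations in practice. Second, waiting is not the only way to see more events. A survey can be extended to a new plot, or repeated on part of the window, and predictions should be martingales in these cases too. Every Bayesian posterior mean meets both requirements. The basic question for the predictive approach is then which \emph{other} rules meet them, since these are what can be gained by giving up the prior.

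We answer this question for positive, continuous, irreducible rules. Our contributions are the following.
\begin{enumerate}
\item We prove that every such rule meeting both requirements is Bayesian or linear (Theorem~\ref{thm:main}). No parametric form is assumed. We identify the linear rules exactly: they correspond to Green functions of Markov chains (Proposition~\ref{prop:converse}).
\item We show that on Euclidean windows such a rule is Bayesian if it is differentiable and learns the shape of the intensity, or if it is homogeneous and isotropic with $d\ge2$ (Theorem~\ref{thm:rigid}).
\item We show that the linear alternative is useful. On any graph it needs one sparse linear solve. On an interval it attains the minimax rate for known smoothness $\beta\le2$, and is calibrated for smooth linear functionals if $\beta<3/2$ (Theorem~\ref{thm:freq}).
\end{enumerate}

\section{Related Work}

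Martingale posteriors were introduced by Fong et al.\ (2023), building on the conditionally identically distributed sequences of Berti et al.\ (2004). The classical results that make a predictive rule Bayesian impose a symmetry on the law of \emph{future} observations, such as stationarity (Kallenberg, 1988) or symmetry of two-step predictions (Fortini et al., 2000). We impose none, and the conclusion is not always Bayesian. For a single location, it is classical that a birth process with martingale intensity is mixed Poisson; see Lundberg (1940), Pfeifer and Heller (1987) and Grandell (1997). We use this argument in Lemma~\ref{lem:local}. Reason et al.\ (2026) formulate coherence under all update designs and measure departures from it, but do not classify the coherent procedures.

Particular linear rules are known. West (1991) showed that, among regular symmetric kernel density estimators on the line, only the Laplace kernel with bandwidth proportional to $n^{-1/2}$ is a martingale; see also Hilbert et al.\ (2026). Our example on the interval is a reflected Poisson version of his. Agnoletto et al.\ (2026) build order-invariant martingale posteriors for regression from recursive least squares. When $G(x,y)a(y)$ is a covariance, equation \eqref{eq:linear} below is that of the best linear predictor of a Cox intensity (Grandell, 1976). Exactly linear posterior means for Poisson vectors essentially require independent gamma priors (Dytso et al., 2020). All these works start from a linear form, whereas our main result derives it. The matrices that appear are the inverse M-matrices of potential theory (Dellacherie et al., 2014). Theorem~\ref{thm:rigid}(ii) is an instance of the principle that Markov processes which hit points are one-dimensional (compare Kesten, 1969; Hino, 2013), and we prove it directly.

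\section{Background}

\subsection{Cox Processes}

The window $\X$ is a compact metric space with at least two points, carrying a finite measure $\nu$ of full support. Examples are a planar region with area, a network with length, and a finite set of cells with counting measure. Survey effort is a finite measure $T$ on $\X$, called the \emph{exposure}. Watching a region $A$ for time $s$ contributes $s\nu_A$, where $\nu_A$ is the restriction of $\nu$ to $A$. Given an intensity $\theta$, the pattern $\xi=\sum_i\delta_{x_i}$ is Poisson with mean measure $\theta\,\dd T$. If $\theta$ is a random field, its posterior mean is
\begin{equation}\label{eq:bayes}
\lambda(x\mid T,\xi)=\frac{E\big[\theta(x)\prod_i\theta(x_i)\,e^{-\int\theta\,\dd T}\big]}{E\big[\prod_i\theta(x_i)\,e^{-\int\theta\,\dd T}\big]}.
\end{equation}

\subsection{Martingale Posterior Distributions}

A \emph{rule} assigns a number $\lambda(x\mid T,\xi)>0$ to each location $x$, exposure $T$ and finite pattern $\xi$, with repeated points allowed. For each number of events, we require it to be jointly continuous in $x$, the event locations and $T$, using weak convergence for $T$. By definition a rule ignores the order in which the data arrived. It is defined at all states, including those with $T=0$ or atomic $T$, which are limits of ordinary surveys.

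Fix a state $(T,\xi)$ and a closed ball $A$ of positive radius. \emph{Predictive resampling on $A$} is the process $(\xi_s)_{s\ge0}$ with $\xi_0=\xi$ that adds an event in $\dd y\,\dd s$ at rate $\lambda(y\mid T+s\nu_A,\xi_{s-})\,\nu_A(\dd y)\,\dd s$. The rule is \emph{coherent} if, for every state and every $A$, this process does not explode and
\begin{equation}\label{eq:coherent}
E\,\lambda(x\mid T+s\nu_A,\xi_s)=\lambda(x\mid T,\xi)\qquad\text{for all }x\in\X,\ s\ge0.
\end{equation}
The predictions are then martingales. The martingale posterior is the law of their limit when $A=\X$. Formula \eqref{eq:bayes} gives a coherent rule whenever it is positive and continuous, by the tower property. This covers the log-Gaussian Cox process with continuous paths (M{\o}ller et al., 1998).

Two functions describe the first predictions of a rule:
\[
a(x)=\lambda(x\mid0,0),\qquad G(x,y)=\lambda(x\mid0,\delta_y)-a(x).
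\]
These are the initial guess and the effect at $x$ of one event at $y$. The rule is \emph{irreducible} if any two distinct points are joined by a chain $z_0,\dots,z_k$, in either direction, with $G(z_l,z_{l-1})\ne0$ for all $l$. On a connected window this holds as soon as $G(x,x)\neq0$ for all $x$, by uniform continuity. In words, it suffices that an event changes the prediction at its own location.

\subsection{Green Pairs}

Let $a>0$ and $G$ be continuous on $\X$ and $\X^2$. We call $(a,G)$ a \emph{Green pair} if, for every finite $F\subseteq\X$ and every $\varepsilon>0$, the matrix $G_F+\varepsilon I$ is invertible and its inverse $L$ satisfies
\[
L_{xy}\le0\quad(x\ne y),\qquad La_F\ge0 .
\]
Here $a_F$ and $G_F$ are the restrictions to $F$, and inequalities are entrywise. The condition says that $-\diag(a_F)^{-1}L\diag(a_F)$ generates a killed Markov chain on $F$. Up to this rescaling, $G_F+\varepsilon I$ is the Green function of the chain. The term $\varepsilon I$ allows $G_F$ to be singular.

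\section{Methodology}

\subsection{Classification of Coherent Rules}

\begin{theorem}\label{thm:main}
Every irreducible coherent rule satisfies at least one of the following.
\begin{enumerate}
\item[(B)] It is \emph{Bayesian}: there is a measurable random field $\theta\ge0$, with finite moments of all orders, such that \eqref{eq:bayes} holds at every state.
\item[(L)] It is \emph{linear}: $(a,G)$ is a Green pair, and $\lambda(\cdot\mid T,\xi)$ is the unique continuous solution of
\begin{equation}\label{eq:linear}
\lambda(x)+\int G(x,y)\lambda(y)\,T(\dd y)=a(x)+\sum_iG(x,x_i).
\end{equation}
\end{enumerate}
An irreducible linear rule is Bayesian if and only if $G(x,y)=c\,a(x)$ for a constant $c>0$. The prior is then $\theta=\gamma a$, with $\gamma$ gamma distributed with shape and rate $1/c$.
\end{theorem}

The proof begins by restricting the rule to finitely many sites, with exposures $t_j$ and counts $n_j$. Write $\partial_j$ for the derivative in $t_j$ and $D_j$ for the forward difference in $n_j$. Coherence gives $\partial_j\lambda_i=-\lambda_jD_j\lambda_i$, and equality of mixed partial derivatives then gives
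\[
(\partial_k\lambda_j-\partial_j\lambda_k)\cdot D_jD_k\lambda_i=0 .
\]
The first factor is a curl, which vanishes for Bayesian rules. The second vanishes for linear rules. The identity allows different factors to vanish at different states and for different pairs of sites, and the main work is to exclude this. We show that a single nonzero curl makes the entire rule linear.

Irreducibility cannot be dropped: on a window with two components, one can run a Bayesian rule on one and a linear rule on the other. The next result shows that every Green pair occurs.

\begin{proposition}\label{prop:converse}
For every Green pair, \eqref{eq:linear} has a unique continuous solution and defines a coherent rule. It has the form
\[
\lambda(x\mid T,\xi)=u_T(x)+\sum_iB_T(x,x_i),\qquad 0<u_T\le a,\quad 0\le B_T\le G .
\]
Suppose also that $G$ is symmetric, and let $\lambda_s=\lambda(\cdot\mid T+s\nu,\xi_s)$ under predictive resampling on $\X$. Then $\lambda_s$ converges a.s.\ in $L^2(\nu)$ to a random intensity $\lambda_\infty$ with mean $\lambda_0$, and
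\[
E\|\lambda_\infty-\lambda_0\|_{L^2(\nu)}^2\le\|\lambda_0\|_\infty\int B_T(x,x)\,\nu(\dd x).
\]
\end{proposition}

\subsection{Smooth and Isotropic Rules}

The linear rules are rough and, in a precise sense, one-dimensional.

\begin{theorem}\label{thm:rigid}
Let $\X$ be the closure of a bounded connected open set $U\subset\mathbb R^d$. Consider an irreducible coherent rule that is not Bayesian.
\begin{enumerate}
\item[(i)] If $a$ and all the functions $G(\cdot,y)$ are differentiable in $U$, then $\lambda(\cdot\mid T,\xi)$ is a multiple of $a$ at every state. Thus the rule never learns the shape of the intensity.
\item[(ii)] For all $y,z\in\X$, the set $\{(G(x,y)/a(x),\,G(x,z)/a(x)):x\in\X\}\subset\mathbb R^2$ has zero area.
\item[(iii)] If $d\ge2$, the rule is not homogeneous and isotropic: it cannot have both $a$ constant and $G(x,y)$ a function of $|x-y|$.
\end{enumerate}
\end{theorem}

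MPCP is not itself a coherent rule in our sense. It uses an ordering of the events, and it is designed for waiting on the whole window only, so its convergence theorem is unaffected. Theorem~\ref{thm:rigid} instead limits how it could be improved. The Frank copula gives smooth predictions that learn the shape of the intensity. Any irreducible coherent rule that keeps these two features is the exact posterior mean of a Cox process.

\subsection{Algorithm}

For a linear rule the intensity decreases between events, by \eqref{eq:drift} below. Predictive resampling up to a horizon $S$ can therefore be simulated exactly by thinning (Ogata, 1981). Start from $s=0$ and repeat the following steps.
\begin{enumerate}
\item Compute $\ell=\lambda(\cdot\mid T+s\nu,\xi)$ from \eqref{eq:linear}.
\item Increase $s$ by an exponential variable of rate $\int\ell\,\dd\nu$. If $s>S$, return $\lambda(\cdot\mid T+S\nu,\xi)$.
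\item Draw $Y$ with density proportional to $\ell$. Add it to $\xi$ with probability $\lambda(Y\mid T+s\nu,\xi)/\ell(Y)$.
\end{enumerate}
The predictions of a linear rule do not depend on the order of the observed data. The law of the \emph{imputed} events can depend on the order in which regions are imputed, so this order is part of the model. We always impute on the whole window at once.

\section{Examples}

\subsection{Graphs}

Let $\X$ be the vertex set of a finite connected graph, such as the pixels of an irregular window. Let $\Delta$ be its positive semidefinite Laplacian and put $L=\kappa I+\sigma^2\Delta$, with $\kappa,\sigma>0$. A constant $a>0$ and $G=L^{-1}$ form a Green pair, by Lemma~\ref{lem:green}(ii). For exposures $t$ and counts $n$ the rule is
\[
\lambda=\{L+\diag(t)\}^{-1}(\kappa a\mathbf 1+n).
\]
It shares information between neighbours, handles unequal or zero exposure, and needs one sparse linear solve. By Theorem~\ref{thm:main}, it is not the posterior mean under any prior.

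\subsection{The Interval}

Let $\X=[0,1]$ with Lebesgue measure $\nu$, and let $a>0$ be constant. Let $G$ be the Green function of $\kappa-\sigma^2\dd^2/\dd x^2$ with Neumann boundary conditions. Appendix~\ref{app:freq} checks that $(a,G)$ is a Green pair. With exposure $\tau\nu$ and $\omega=\sqrt{\kappa+\tau}/\sigma$, the rule is
\[
\lambda_\tau(x)=\frac{\kappa a}{\kappa+\tau}+\sum_i\frac{\cosh\{\omega(x\wedge x_i)\}\cosh\{\omega(1-x\vee x_i)\}}{\sigma^2\omega\sinh\omega}.
\]
Its integral is $(\kappa a+|\xi|)/(\kappa+\tau)$, where $|\xi|$ is the number of events. The total count thus follows the gamma--Poisson model, as it does in MPCP.

In this subsection $\lambda_s$, $s\ge\tau$, denotes the resampled intensity at total exposure $s\nu$. Let $\varphi_0=1$ and $\varphi_k=\sqrt2\cos(\pi k\,\cdot)$, and put $\|f\|_\beta^2=\sum_k(1+k)^{2\beta}\langle f,\varphi_k\rangle^2$.

\begin{theorem}\label{thm:freq}
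Let $0<\beta\le2$, $\tau\ge1$ and $\sigma^2=\tau^{(2\beta-1)/(2\beta+1)}$. Let $\xi$ be Poisson with intensity $\tau\lambda^*$, where $\|\lambda^*\|_\beta\le R$.
\begin{enumerate}
\item[(i)] With expectation over both the data and the resampling,
\[
E\|\lambda_\infty-\lambda^*\|_2^2\le C(\kappa,a,R)\,\tau^{-2\beta/(2\beta+1)} .
\]
\item[(ii)] Suppose $\beta<3/2$, $\|f\|_\alpha<\infty$ for some $\alpha>1/2$, and $v=\int f^2\lambda^*>0$. As $\tau\to\infty$, the law of $\sqrt\tau\langle\lambda_\tau-\lambda^*,f\rangle$ tends to $N(0,v)$. The conditional law of $\sqrt\tau\langle\lambda_\infty-\lambda_\tau,f\rangle$ given $\xi$ tends to $N(0,v)$ in probability. Hence equal-tailed credible intervals for $\int f\lambda^*$ have asymptotically exact coverage.
\end{enumerate}
\end{theorem}

The rate in (i) is the usual minimax rate (Kutoyants, 1998). The tuning uses $\beta$, and we do not claim adaptation.

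\section{Conclusion}

Among continuous irreducible rules that ignore order and are coherent over subregions, giving up the prior adds exactly one family, the Green function smoothers. They are practical on graphs and intervals. For smooth estimation of the shape, or for isotropic estimation in the plane, nothing is added, and a non-Bayesian method must give up one of the requirements. Our results do not cover improper priors or rules with singular kernels. Another open problem is to bound how far an approximately coherent rule can be from the two classes.

\section*{References}
{\small
Agnoletto, D., Rigon, T. and Dunson, D. B. (2026). Martingale posteriors for flexible regression via recursive least squares. arXiv:2611.14719.

Andersen, P. K., Borgan, {\O}., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Berman, A. and Plemmons, R. J. (1994). \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM.

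Berti, P., Pratelli, L. and Rigo, P. (2004). Limit theorems for a class of identically distributed random variables. \emph{Ann. Probab.} 32, 2029--2052.

Bochner, S. (1955). \emph{Harmonic Analysis and the Theory of Probability}. University of California Press.

Cox, D. R. (1955). Some statistical methods connected with series of events. \emph{J. R. Stat. Soc. B} 17, 129--164.

Dellacherie, C., Mart\'inez, S. and San Mart\'in, J. (2014). \emph{Inverse M-Matrices and Ultrametric Matrices}. Springer.

Dytso, A., Fau{\ss}, M. and Poor, H. V. (2020). The vector Poisson channel: on the linearity of the conditional mean estimator. \emph{IEEE Trans. Signal Process.} 68.

Fong, E., Holmes, C. and Walker, S. G. (2023). Martingale posterior distributions. \emph{J. R. Stat. Soc. B} 85, 1357--1391.

Fortini, S., Ladelli, L. and Regazzini, E. (2000). Exchangeability, predictive distributions and parametric models. \emph{Sankhy\=a A} 62, 86--109.

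Grandell, J. (1976). \emph{Doubly Stochastic Poisson Processes}. Springer.

Grandell, J. (1997). \emph{Mixed Poisson Processes}. Chapman and Hall.

Hilbert, T., Christensen, D., Svardal, T., R{\o}nneberg, L. and Stoltenberg, E. A. (2026). Posterior uncertainty for kernel density estimates via predictive inference. arXiv:2607.03927.

Hino, M. (2013). Upper estimate of martingale dimension for self-similar fractals. \emph{Probab. Theory Relat. Fields} 156, 739--793.

Kallenberg, O. (1988). Spreading and predictable sampling in exchangeable sequences and processes. \emph{Ann. Probab.} 16, 508--534.

Kesten, H. (1969). Hitting probabilities of single points for processes with stationary independent increments. \emph{Mem. Amer. Math. Soc.} 93.

Kutoyants, Y. A. (1998). \emph{Statistical Inference for Spatial Poisson Processes}. Springer.

Lundberg, O. (1940). \emph{On Random Processes and Their Application to Sickness and Accident Statistics}. Almqvist and Wiksell.

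M{\o}ller, J., Syversveen, A. R. and Waagepetersen, R. P. (1998). Log Gaussian Cox processes. \emph{Scand. J. Statist.} 25, 451--482.

Ogata, Y. (1981). On Lewis' simulation method for point processes. \emph{IEEE Trans. Inform. Theory} 27, 23--31.

Pfeifer, D. and Heller, U. (1987). A martingale characterization of mixed Poisson processes. \emph{J. Appl. Probab.} 24, 246--251.

Reason, J., Shirvaikar, V., van der Wilk, M. and Holmes, C. (2026). Measuring coherence in predictive models. arXiv:2611.20325.

Rooijakkers, J. and Fong, E. (2026). Martingale posterior Cox processes. arXiv:2610.24787.

West, M. (1991). Kernel density estimation and marginalization consistency. \emph{Biometrika} 78, 421--425.
\par}

\appendix
\newpage
{\LARGE\bfseries Appendix}

\section{Preliminaries}

We use two classical facts.
\begin{itemize}
\item A continuous function $Z$ on $[0,\infty)^m$ with $Z(0)=1$ that is completely monotone in the interior is the Laplace transform of a unique probability measure on $[0,\infty)^m$ (Bochner, 1955, Chapter 4). In particular, completely monotone functions of one variable are analytic on $(0,\infty)$.
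\item Let $L$ be invertible with nonpositive off-diagonal entries, and let $La\ge0$ for some $a>0$. Then $L+\diag(t)$ has a nonnegative inverse for every $t\ge0$ (Berman and Plemmons, 1994, Chapter 6).
\end{itemize}

\subsection{The Local Equation}

For a finite set $F=\{y_1,\dots,y_m\}$, $t\in[0,\infty)^m$ and $n\in\{0,1,\dots\}^m$, put
\[
\lambda_i(t,n)=\lambda\Big(y_i\,\Big|\,\sum_jt_j\delta_{y_j},\sum_jn_j\delta_{y_j}\Big).
\]
Let $e_j$ be the $j$th unit vector, $\partial_j=\partial/\partial t_j$ and $D_jf(t,n)=f(t,n+e_j)-f(t,n)$.

\begin{lemma}\label{lem:local}
For a coherent rule, each $\lambda_i(\cdot,n)$ is smooth on $[0,\infty)^m$ and real analytic in each variable $t_j>0$ separately. Moreover,
\begin{equation}\label{eq:E}
\partial_j\lambda_i=-\lambda_j\,D_j\lambda_i\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu=\nu_A/\nu(A)$ and $T_r=T+r\mu$; the normalization only rescales time. Let
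\[
z(r)=\exp\Big\{-\int_0^r\!\!\int\lambda(y\mid T_w,\xi)\,\mu(\dd y)\,\dd w\Big\}.
\]
Condition \eqref{eq:coherent} on the first imputed event, and apply it again from the resulting state. This gives
\[
\lambda(x\mid T,\xi)=z(s)\lambda(x\mid T_s,\xi)+\int_0^sz(r)\int\lambda(y\mid T_r,\xi)\,\lambda(x\mid T_r,\xi+\delta_y)\,\mu(\dd y)\,\dd r .
\]
Shrink $A$ to $y_j$. By continuity the identity holds for $\mu=\delta_{y_j}$. It shows that $\lambda(x\mid T_s,\xi)$ is differentiable in $s$, and differentiating gives \eqref{eq:E}. The right side of \eqref{eq:E} is as smooth as $\lambda$, so $\lambda$ is smooth by induction.

Now fix $t$ and $n$, and define
\[
z_0(s)=e^{-\int_0^s\lambda_j(t+re_j,n)\dd r},\quad z_{k+1}(s)=z_k(s)\lambda_j(t+se_j,n+ke_j),\quad w_k(s)=z_k(s)\lambda_i(t+se_j,n+ke_j).
\]
By \eqref{eq:E} and induction, $z_k'=-z_{k+1}$ and $w_k'=-w_{k+1}$. All these functions are positive. Hence $z_0$ and $w_0$ are completely monotone, and $\lambda_i(t+se_j,n)=w_0(s)/z_0(s)$ is analytic for $s>0$.
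\end{proof}

Any polynomial in the functions $\lambda_i(\cdot,n)$ and their derivatives is therefore continuous and separately analytic. If it vanishes on a nonempty open set, it vanishes identically, by extending one coordinate at a time. Consequently, \emph{if a product of two such functions vanishes identically, so does one of the factors}. We use this without further comment.

\subsection{Linear Solutions}

\begin{lemma}\label{lem:ray}
Fix $j$. Suppose that functions $v_i\ge0$ and $b_{ij}$ on $[0,\infty)^m$ satisfy $\partial_jv_i=-v_jb_{ij}$ and $\partial_jb_{ij}=-b_{ij}b_{jj}$ for all $i$. Then $v_jb_{ij}\le v_ib_{jj}$.
\end{lemma}

\begin{proof}
We have $b_{jj}\ge0$, since otherwise $\partial_jb_{jj}=-b_{jj}^2$ would blow up. Along the ray $t+se_j$, both $v_j$ and $b_{ij}$ are divided by $1+sb_{jj}(t)$. Thus $0\le v_i(t+se_j)=v_i-sv_jb_{ij}/(1+sb_{jj})$, with the right side evaluated at $t$. Multiply by $(1+sb_{jj})/s$ and let $s\to\infty$.
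\end{proof}

On a finite set we write $T=\diag(t)$ and $B=(b_{ij})$. Consider the system
\begin{equation}\label{eq:R}
\partial_ju_i=-u_jb_{ij},\qquad\partial_jb_{ik}=-b_{ij}b_{jk},\qquad u(0)=a>0,\quad B(0)=G,
\end{equation}
and the formulas
\begin{equation}\label{eq:uB}
u(t)=(I+GT)^{-1}a,\qquad B(t)=(I+GT)^{-1}G .
\end{equation}

\begin{lemma}\label{lem:green}
\begin{enumerate}
\item[(i)] System \eqref{eq:R} has a solution on $[0,\infty)^m$ if and only if $I+GT$ is invertible for all $t\ge0$. The solution is then \eqref{eq:uB}.
\item[(ii)] The Green pair condition holds on $F$ if and only if this solution exists and $u,B\ge0$.
\item[(iii)] In that case $B$ is nonincreasing in each $t_j$, and $a_i\exp(-\max G\cdot\sum_jt_j)\le u_i\le a_i$. Also
\begin{equation}\label{eq:path}
G_{ij}a_j\le a_iG_{jj},\qquad G_{ij}G_{jk}\le G_{ik}G_{jj}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
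(i) Given a solution, $R=(I+GT)B-G$ satisfies $\partial_jR=-Re_je_j^\top B$ and $R(0)=0$, so $R=0$. Hence $(I+GT)(I-BT)=I$. All derivatives of $(I+GT)u$ vanish, so it equals $a$. The converse follows by differentiating \eqref{eq:uB}.

(ii) With $s=1/\varepsilon$,
\begin{equation}\label{eq:Lid}
(G+\varepsilon I)^{-1}=s\{I-sB(s\mathbf 1)\},\qquad(G+\varepsilon I)^{-1}a=s\,u(s\mathbf1).
\end{equation}
So $u,B\ge0$ implies the Green condition. Conversely, assume that condition and put $L=(G+\varepsilon I)^{-1}$. Then $G+\varepsilon I\ge0$ and $B_\varepsilon=(L+T)^{-1}\ge0$. The identity $B_\varepsilon+(G+\varepsilon I)TB_\varepsilon=G+\varepsilon I$ shows that $B_\varepsilon\le G+\varepsilon I$. Any limit point $B$ as $\varepsilon\to0$ is nonnegative and satisfies $(I+GT)B=G$, so $I+GT$ has inverse $I-BT$. Finally, $(I-B_\varepsilon T)a=B_\varepsilon La\ge0$, and the limit gives $u\ge0$.

(iii) Monotonicity of $u$ and $B$ follows from \eqref{eq:R}. Apply Lemma~\ref{lem:ray} to $v=u$ and to the $k$th column of $B$. At $t=0$ this gives \eqref{eq:path}. For general $t$ it gives $\partial_ju_i\ge-b_{jj}u_i\ge-(\max G)u_i$, which proves the lower bound.
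\end{proof}

\section{Proofs of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:main}}

We first work on a finite set $F$. For each count vector $n$ define the following functions of $t$:
\[
u_i=\lambda_i,\qquad b_{ij}=D_j\lambda_i,\qquad h_{jk}=(D_jD_k\lambda_i)_{i\le m},\qquad K_{jk}=\partial_k\lambda_j-\partial_j\lambda_k .
\]
We write $b_{ij}(n)$, and so on, when $n$ needs to be shown. Equalities between these functions hold for all $t$, and $\not\equiv0$ means not identically zero in $t$. By \eqref{eq:E}, $K_{jk}=u_jb_{kj}-u_kb_{jk}$. Applying $D_j$ to \eqref{eq:E} gives
\begin{equation}\label{eq:db}
\partial_kb_{ij}=-b_{ik}b_{kj}-(u_k+b_{kj})\,(h_{jk})_i .
\end{equation}
It follows that
\[
\partial_k\partial_ju_i=u_kb_{jk}b_{ij}+u_jb_{kj}b_{ik}+u_j(u_k+b_{kj})(h_{jk})_i .
\]
Subtracting the same expression with $j$ and $k$ exchanged gives $K_{jk}h_{jk}=0$. We record three consequences.
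\begin{enumerate}
\item[(F1)] \emph{If $K_{jk}(n)\not\equiv0$, then $h_{jk}(n)=0$.}
\item[(F2)] \emph{If $K_{jk}(n)=0$, then $K_{jk}(n+e_j)=K_{jk}(n+e_k)=0$.}

Indeed, for $i\in\{j,k\}$, \eqref{eq:E} gives $\lambda_i(n+e_j)=u_i-\partial_ju_i/u_j=u_i-\partial_i\log u_j$. Subtracting a gradient does not change the curl.
\item[(F3)] \emph{If $h_{jk}(n)=h_{jl}(n)=h_{jl}(n+e_k)=0$ and $b_{lj}(n)\not\equiv0$, then $h_{kl}(n)=0$.}

Indeed, the first equality gives $b_{ij}(n+e_k)=b_{ij}(n)$ for all $i$. Compute $\partial_lb_{ij}$ from \eqref{eq:db} at $n$ and at $n+e_k$. This gives $b_{il}(n)b_{lj}=b_{il}(n+e_k)b_{lj}$.
\end{enumerate}

\begin{lemma}\label{lem:flat}
If $K_{jk}(0)=0$ for all $j,k$, then there is a probability measure $\Pi_F$ on $[0,\infty)^m$, with all moments finite, such that
\[
\lambda_i(t,n)=\frac{\int\theta_i\,\theta^ne^{-t\cdot\theta}\,\Pi_F(\dd\theta)}{\int\theta^ne^{-t\cdot\theta}\,\Pi_F(\dd\theta)} .
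\]
\end{lemma}

\begin{proof}
There is a smooth $Z>0$ with $Z(0)=1$ and $\lambda(\cdot,0)=-\nabla\log Z$. Put $Z_n=(-\partial)^nZ$. Suppose that $Z_n>0$ and $\lambda_i(n)=Z_{n+e_i}/Z_n$ for all $i$, as holds for $n=0$. Then $Z_{n+e_j}>0$, and \eqref{eq:E} gives
\[
\lambda_i(n+e_j)=\lambda_i(n)-\partial_j\lambda_i(n)/\lambda_j(n)=Z_{n+e_i+e_j}/Z_{n+e_j}.
\]
By induction $Z$ is completely monotone, so it is the Laplace transform of some $\Pi_F$. The moments of $\Pi_F$ are the finite numbers $Z_n(0)$, by monotone convergence.
\end{proof}

We turn to the case of a nonzero curl. Fix two sites, labelled $1$ and $2$, and write $K=K_{12}$. Call $n$ \emph{good} if none of $K(n)$, $b_{12}(n)$ and $b_{21}(n)$ vanishes identically.

\begin{lemma}\label{lem:plane}
If $n$ is good, then $h_{11}(n)=h_{12}(n)=h_{22}(n)=0$, the vectors $n+e_1$ and $n+e_2$ are good, and $D_1K(n)\not\equiv0$. In particular, $\lambda(n+re_1+r'e_2)$ is affine in the integers $r,r'\ge0$.
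\end{lemma}

\begin{proof}
By (F1), $h_{12}(n)=0$. Since $K$ is linear in $\lambda$, also $D_1D_2K(n)=0$. By \eqref{eq:db}, $\partial_2b_{11}=\partial_1b_{22}=-b_{12}b_{21}$ at $n$. Hence
\begin{equation}\label{eq:DK}
D_1K=-b_{12}b_{21}-\partial_1b_{21},\qquad D_2K=b_{12}b_{21}+\partial_2b_{12}.
\end{equation}
By (F1) and (F3), $K(n+e_2)\not\equiv0$ implies $h_{22}(n)=0$. Likewise $K(n+e_1)\not\equiv0$ implies $h_{11}(n)=0$.

Suppose that $K(n+e_1)=0$. Then $K(n+e_1+e_2)=0$ by (F2), so $D_1D_2K(n)=0$ gives $K(n+e_2)=K(n)\not\equiv0$. Thus $h_{22}(n)=0$ and $D_2K(n)=0$. By \eqref{eq:db} and \eqref{eq:DK}, the latter reads $b_{12}(b_{21}-b_{22})=0$, so $b_{21}=b_{22}$. Therefore $\partial_1b_{21}=\partial_1b_{22}=-b_{12}b_{21}$, and \eqref{eq:DK} gives $D_1K(n)=0$. This means $K(n+e_1)=K(n)\not\equiv0$, a contradiction.

So $K(n+e_1)\not\equiv0$, and by symmetry $K(n+e_2)\not\equiv0$. Hence $h_{11}(n)=h_{22}(n)=0$. The functions $b_{12}$ and $b_{21}$ are then unchanged at $n+e_1$ and $n+e_2$, so both vectors are good. Induction gives the affine form.

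Finally, \eqref{eq:db} and \eqref{eq:DK} now give $D_1K=b_{21}(b_{11}-b_{12})$. Suppose that this vanishes, so that $b_{11}=b_{12}$. Applying $\partial_2$ gives $b_{12}b_{21}=b_{12}b_{22}$, so $b_{21}=b_{22}$. Lemma~\ref{lem:ray}, applied with $j=1$ and $j=2$, yields
\[
u_1b_{21}\le u_2b_{11}=u_2b_{12}\le u_1b_{22}=u_1b_{21}.
\]
Thus $K(n)=0$, a contradiction.
\end{proof}

The next lemma carries linearity to a third site. The idea is that the curl grows linearly with the count at site $1$, while one event at another site changes it by a bounded amount.

\begin{lemma}\label{lem:spread}
If $n$ is good and $b_{l1}(n)\not\equiv0$, then $h_{1l}(n)=0$ and $n+e_l$ is good.
\end{lemma}

\begin{proof}
For $l\in\{1,2\}$ this is Lemma~\ref{lem:plane}, so let $l\notin\{1,2\}$. Put
\[
A_i(r,r')=\lambda_i(n+re_1+r'e_2)=u_i+rb_{i1}+r'b_{i2}.
\]
By \eqref{eq:E},
\[
\lambda_i(n+e_l+re_1+r'e_2)=A_i(r,r')+c_i(r,r'),\qquad c_i=-\partial_lA_i/A_l .
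\]
Let $O$ be the nonempty open set of $t$ where $b_{l1}b_{12}b_{21}D_1K\ne0$ at $n$. Fix $t\in O$ and let $r\to\infty$. Both $c_i(r,0)$ and $c_i(r,1)$ tend to $c_i^*=-\partial_lb_{i1}/b_{l1}$, and the first $t$-derivatives of $c_i(r,0)$ stay bounded. At this $t$, therefore,
\[
K(n+e_l+re_1)=rD_1K(n)+O(1),
\]
while $b_{12}(n+e_l+re_1)\to b_{12}(n)$ and $b_{21}(n+e_l+re_1)\to b_{21}(n)$. So $n+e_l+r_0e_1$ is good for some $r_0$.

By Lemma~\ref{lem:plane}, $c_i$ is affine on the quadrant $\{r\ge r_0,\ r'\ge0\}$ for every $t$. For $t\in O$, the two limits above force $c_i=c_i^*$ on this quadrant. The affine function $\partial_lA_i+c_i^*A_l$ of $(r,r')$ thus vanishes on a quadrant, and hence everywhere. So $c_i(r,r')=c_i^*$ for all $r,r'\ge0$. This gives $h_{1l}(n)=h_{2l}(n)=0$ on $O$, and so for all $t$.

In particular, $b_{12}$ and $b_{21}$ are unchanged at $n+e_l$. Also $K(n+e_l)\not\equiv0$, since otherwise (F2) would give $K(n+e_l+r_0e_1)=0$.
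\end{proof}

For $j\ne k$, write $j\to k$ if $b_{kj}(0)\not\equiv0$.

\begin{lemma}\label{lem:curved}
Suppose that this directed graph on $F$ is strongly connected and that $K_{jk}(0)\not\equiv0$ for some $j,k$. Then $\lambda(t,n)=u(t)+B(t)n$, where $(u,B)$ solves \eqref{eq:R}.
\end{lemma}

\begin{proof}
All functions are taken at $n=0$ unless stated otherwise. We first find a pair with nonzero curl and arrows in both directions. Suppose that there is none. A pair with nonzero curl has at least one arrow, so after relabelling $1\to2$ and $2\not\to1$.

Let $k$ be any site with $1\to k$ and $k\not\to1$, and let $k\to l$. Then $l\ne1$ and $\partial_ku_1=0$. Also $K_{1k}=u_1b_{k1}\not\equiv0$, so $h_{1k}=0$. By \eqref{eq:db},
\[
\partial_k\partial_1u_l=u_1b_{lk}b_{k1}\not\equiv0,\qquad\partial_k\partial_lu_1=0 .
\]
Hence $1\to l$ and $K_{1l}\not\equiv0$. By our supposition, $l\not\to1$. So the property ``$1\to k$ and $k\not\to1$'' passes along arrows. This is impossible along a directed path from $2$ to $1$. We may therefore relabel so that $0$ is good.

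Let $S=\{l:b_{l1}\not\equiv0\}$, which contains $2$. If $k\in S$ and $k\to l$, then $h_{1k}=0$ by Lemma~\ref{lem:spread}. So $\partial_kb_{l1}=-b_{lk}b_{k1}\not\equiv0$, and $l\in S$. By strong connectivity $S$ contains every site.

Now let $k,l$ be any sites. By Lemma~\ref{lem:spread}, $h_{1k}=h_{1l}=0$ and $e_k$ is good. Since $b_{l1}(e_k)=b_{l1}(0)\not\equiv0$, the same lemma gives $h_{1l}(e_k)=0$. By (F3), $h_{kl}=0$. Thus \eqref{eq:db} reduces to \eqref{eq:R}.

Finally, if $\lambda(n)=u+Bn$ for some $n$, then $\partial_j\lambda_i(n)=-b_{ij}\lambda_j(n)$ by \eqref{eq:R}. So $\lambda_i(n+e_j)=\lambda_i(n)+b_{ij}$ by \eqref{eq:E}. The claim follows by induction.
\end{proof}

\paragraph{Passing to the whole window.}
Suppose first that all curls at $n=0$ vanish on every finite $F$. The measures $\Pi_F$ of Lemma~\ref{lem:flat} are consistent, since their Laplace transforms agree when some exposures are set to zero. They define a random field $\theta\ge0$ for which \eqref{eq:bayes} holds whenever $T$ has finite support.

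The function $E[\theta(x)\theta(y)]=a(y)\lambda(x\mid0,\delta_y)$ is continuous. So $\theta$ is continuous in $L^2$ and has a measurable version. Moreover, $\int\theta\,\dd T_k\to\int\theta\,\dd T$ in $L^2$ whenever $T_k\to T$ weakly. Approximate $T$ by finitely supported measures. The numerator and denominator of \eqref{eq:bayes} converge by dominated convergence, and the limiting denominator is positive. Continuity of the rule gives (B).

Otherwise, some finite $F_0$ carries a nonzero curl at $n=0$, and so does every finite set containing it. By irreducibility, any finite set can be enlarged to a finite $F\supseteq F_0$ whose graph is strongly connected: add chains between all ordered pairs. Lemma~\ref{lem:curved} applies to $F$. Since $u+Bn>0$ for all $n$, we have $u>0$ and $B\ge0$. These properties pass to subsets of $F$ by setting exposures to zero. By Lemma~\ref{lem:green}, $(a,G)$ is a Green pair, and \eqref{eq:linear} holds for finitely supported $T$. It holds for all $T$ by continuity. Uniqueness is part of Proposition~\ref{prop:converse}, whose proof below does not use the theorem. This gives (L).

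\paragraph{Rules of both types.}
For an irreducible linear rule, the second inequality in \eqref{eq:path}, applied along chains, shows that
\begin{equation}\label{eq:Gpos}
G(x,y)>0\qquad\text{for all }x,y\in\X .
\end{equation}
If the rule is also Bayesian, then every $\lambda(\cdot,n)$ is a gradient in $t$, so all curls vanish. At $t=0$ this says that $(a+Gn)_jG_{kj}=(a+Gn)_kG_{jk}$ for all $n$. The coefficient of $n_j$ gives $G_{jk}=G_{jj}$. The constant term then gives $G_{jj}/a_j=G_{kk}/a_k$. So $G(x,y)=c\,a(x)$. Conversely, for this $G$ the solution of \eqref{eq:linear} is $a(x)(1+c|\xi|)/(1+c\int a\,\dd T)$, which is the stated gamma--Poisson posterior mean. \qed

\subsection{Proof of Proposition~\ref{prop:converse}}

Define a compact operator on $C(\X)$ by $\mathcal G_Tf=\int G(\cdot,y)f(y)\,T(\dd y)$. Suppose first that $T$ has finite support, and apply Lemma~\ref{lem:green} to that support together with any further points. This shows that $I+\mathcal G_T$ is invertible, and that $u_T=(I+\mathcal G_T)^{-1}a$ and $B_T(\cdot,y)=(I+\mathcal G_T)^{-1}G(\cdot,y)$ satisfy
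\begin{equation}\label{eq:bounds}
ae^{-\|G\|_\infty T(\X)}\le u_T\le a,\qquad0\le B_T\le G,\qquad\|(I+\mathcal G_T)^{-1}\|\le1+\|G\|_\infty T(\X).
\end{equation}
The last bound comes from $(I+GT)^{-1}=I-BT$.

For general $T$, choose finitely supported $T_k\to T$. For $f\in C(\X)$, the functions $g_k=(I+\mathcal G_{T_k})^{-1}f$ are bounded by \eqref{eq:bounds}. They are equicontinuous because $g_k=f-\mathcal G_{T_k}g_k$. Any limit point $g$ solves $(I+\mathcal G_T)g=f$. So $I+\mathcal G_T$ is onto, and it is invertible by the Fredholm alternative. The bounds \eqref{eq:bounds} pass to the limit. The same compactness argument now shows that $(I+\mathcal G_T)^{-1}f$ is continuous in $(T,f)$. Hence \eqref{eq:linear} defines a rule of the stated form.

Let $\mu=\nu_A$ and $T_s=T+s\mu$. The resolvent identity gives
\begin{equation}\label{eq:drift}
\partial_s\lambda(x\mid T_s,\xi)=-\int B_{T_s}(x,y)\,\lambda(y\mid T_s,\xi)\,\mu(\dd y),
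\end{equation}
and an event at $y$ adds $B_{T_s}(x,y)$ to the prediction at $x$. The total event rate is at most $\mu(\X)(\|a\|_\infty+\|G\|_\infty|\xi_s|)$. By comparison with a linear birth process, there is no explosion and $|\xi_s|$ has finite moments. Let $M$ be the compensated random measure of the imputed events. Then
\begin{equation}\label{eq:mart}
\lambda_s(x)=\lambda_0(x)+\int_0^s\!\!\int B_{T_r}(x,y)\,M(\dd y,\dd r).
\end{equation}
The integrand is bounded, so this is a martingale and the rule is coherent.

Now let $G$ be symmetric and $\mu=\nu$. Then $B_T$ is symmetric, by \eqref{eq:uB} and continuity. The resolvent identity gives $\partial_rB_{T_r}(x,x)=-\int B_{T_r}(x,y)^2\nu(\dd y)$. Since $E\lambda_r=\lambda_0$,
\[
E\{\lambda_s(x)-\lambda_0(x)\}^2=\int_0^s\!\!\int B_{T_r}(x,y)^2\lambda_0(y)\,\nu(\dd y)\,\dd r\le\|\lambda_0\|_\infty B_T(x,x).
\]
So $\lambda_s$ is a martingale in the Hilbert space $L^2(\nu)$ with bounded second moments. It converges a.s.\ and in mean square, which gives the remaining claims. \qed

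\subsection{Proof of Theorem~\ref{thm:rigid}}

By Theorem~\ref{thm:main} the rule is linear, and $G>0$ by \eqref{eq:Gpos}.

\paragraph{Part (i).}
By \eqref{eq:path}, both $x\mapsto G(x,y)/a(x)$ and $x\mapsto G(x,y)/G(x,z)$ are maximal at $x=y$. Write $\nabla$ for the gradient in the first argument. For $y\in U$ and $z\in\X$,
\[
\nabla\log a(y)=\nabla\log G(y,y)=\nabla\log G(y,z).
\]
So $G(\cdot,z)/a$ has zero gradient on the connected set $U$. Thus $G(x,z)=a(x)g(z)$ for some function $g$. Equation \eqref{eq:linear} then shows that $\lambda$ is a multiple of $a$.

\paragraph{Part (ii).}
Put $f_1=G(\cdot,y)/a$, $f_2=G(\cdot,z)/a$ and $f=(f_1,f_2)$. Suppose that $f(\X)$ has area $V>0$. Let $0<\eta<\min f_1$. Choose a maximal set $F\subset\X$ whose images under $f$ are at mutual distances at least $\eta$. Discs of radius $\eta$ around these images cover $f(\X)$, so $|F|\ge V/(\pi\eta^2)$.

Let $\varepsilon=1/s>0$, $L=(G_F+\varepsilon I)^{-1}$ and $Q=\diag(a_F)^{-1}L\diag(a_F)$. Put $q_{xx'}=-Q_{xx'}\ge0$ for $x\ne x'$, and $k_x=(Q\mathbf1)_x\ge0$. Then $k_x+\sum_{x'\ne x}q_{xx'}=L_{xx}$. For any function $\phi$ on $F$,
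\[
(2\phi\,Q\phi-Q\phi^2)(x)=k_x\phi(x)^2+\sum_{x'\ne x}q_{xx'}\{\phi(x')-\phi(x)\}^2 .
\]
Summing over $\phi=f_1,f_2$, the right side is at least $\eta^2L_{xx}$.

With $T=s\sum_{x\in F}\delta_x$, we have $Qf_1=sB_T(\cdot,y)/a\ge0$ on $F$, and similarly $Qf_2\ge0$. Every entry of $Q^{-1}$ is at least $c_0=\min G\cdot\min a/\max a>0$. Moreover,
\[
Q^{-1}(2f_i\,Qf_i-Qf_i^2)\le2\|f_i\|_\infty f_i-f_i^2\le2\|f_i\|_\infty^2 .
\]
Therefore
\begin{equation}\label{eq:energy}
c_0\,\eta^2\sum_{x\in F}L_{xx}\le C:=2\|f_1\|_\infty^2+2\|f_2\|_\infty^2 .
\end{equation}

By \eqref{eq:Lid}, $L_{xx}=s\{1-sB_T(x,x)\}$. By Lemma~\ref{lem:green}(iii), this can only decrease when we remove the exposure from all points of $F$ except $x$ and one other point $x'$. Inverting the resulting $2\times2$ matrix gives
\[
L_{xx}\ge\Big\{G(x,x)+\varepsilon-\frac{G(x,x')G(x',x)}{G(x',x')+\varepsilon}\Big\}^{-1}.
\]
The expression in braces is positive, and it tends to zero uniformly as $\varepsilon\to0$ and $|x-x'|\to0$. Given $H>0$, we can thus fix $\varepsilon$ and $\delta$, independently of $F$, so that $L_{xx}\ge H$ whenever another point of $F$ lies within $\delta$ of $x$. The points of $F$ with no such neighbour are $\delta$-separated, so their number is at most some $N(\delta)<\infty$. By \eqref{eq:energy},
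\[
c_0H\{V/\pi-\eta^2N(\delta)\}\le C .
\]
Letting $\eta\to0$ and then $H\to\infty$ gives a contradiction.

\paragraph{Part (iii).}
Suppose that $a$ is constant and $G(x,y)=g(|x-y|)$. By \eqref{eq:path}, $G\le g(0)$. If $g$ were constant on some interval $[0,\delta]$, then \eqref{eq:path}, applied along chains with steps shorter than $\delta$, would give $G\equiv g(0)$. The rule would then be Bayesian, by Theorem~\ref{thm:main}. So there are arbitrarily small $r>0$ such that $g$ is not constant on any neighbourhood of $r$.

Fix $x_0\in U$ and take such an $r$ with $y=x_0+re_1$ and $z=x_0+re_2$ in $U$. The map $x\mapsto(|x-y|,|x-z|)$ is a submersion at $x_0$. Its image thus contains $I\times I$ for some open interval $I\ni r$. The set in (ii) then contains a rescaled copy of $g(I)\times g(I)$, which has positive area. This contradicts (ii). \qed

\subsection{Proof of Theorem~\ref{thm:freq}}\label{app:freq}

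We first check the Green pair condition. Let $T$ have finite support, and suppose that $(I+\mathcal G_T)w=\int G(\cdot,y)\rho(\dd y)$ for a finite measure $\rho\ge0$. Then $w\in H^1$ and
\[
\int(\kappa w\phi+\sigma^2w'\phi')\,\dd x+\int w\phi\,\dd T=\int\phi\,\dd\rho\qquad\text{for all }\phi\in H^1 .
\]
Taking $\phi$ to be the negative part of $w$ shows that $w\ge0$. The case $\rho=0$, applied to $\pm w$, gives injectivity and hence invertibility. The cases $\rho=\kappa a\nu$ and $\rho=\delta_y$ give $u_T\ge0$ and $B_T\ge0$. Lemma~\ref{lem:green}(ii) applies.

\paragraph{Part (i).}
Put $\ell_k=\kappa+\sigma^2\pi^2k^2$ and $J=\tau^{1/(2\beta+1)}$, so that $\sigma^2/\tau=J^{-2}$. With $\xi_s$ the pattern at total exposure $s\nu$,
\[
c_k(s):=\langle\lambda_s,\varphi_k\rangle=\frac{\kappa a\mathbf1_{\{k=0\}}+\int\varphi_k\,\dd\xi_s}{\ell_k+s}.
\]
By \eqref{eq:mart} and $\varphi_k^2\le2$, for $s\ge\tau$,
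\[
E[\{c_k(s)-c_k(\tau)\}^2\mid\xi]=\int_\tau^s\frac{\langle\lambda_\tau,\varphi_k^2\rangle}{(\ell_k+r)^2}\,\dd r\le\frac{2c_0(\tau)}{\ell_k+\tau}.
\]
Under the sampling law, $Ec_0(\tau)\le a+R$ and $\operatorname{Var}c_k(\tau)\le2R/(\ell_k+\tau)$. Also $\sum_k(\ell_k+\tau)^{-1}\le(1+J/2)/\tau$.

Write $\lambda_k^*=\langle\lambda^*,\varphi_k\rangle$. The bias of $c_k(\tau)$ is $\kappa a\mathbf1_{\{k=0\}}/(\kappa+\tau)-p_k\lambda_k^*$, where
\begin{equation}\label{eq:bias}
p_k=\frac{\ell_k}{\ell_k+\tau}\le\frac\kappa\tau+\Big(\frac{\pi k}{J}\Big)^\zeta\qquad\text{for every }\zeta\in(0,2].
\end{equation}
Take $\zeta=\beta$ and sum over $k$. Since $J/\tau=J^{-2\beta}$, we obtain
\begin{equation}\label{eq:risk}
\sup_{s\ge\tau}E\|\lambda_s-\lambda^*\|_2^2\le C\tau^{-2\beta/(2\beta+1)}.
\end{equation}
Letting $s\to\infty$ proves (i).

\paragraph{Part (ii).}
Let $f_k=\langle f,\varphi_k\rangle$ and $f^{(s)}=\sum_ks(\ell_k+s)^{-1}f_k\varphi_k$. Since $\alpha>1/2$, we have $\sum_k|f_k|<\infty$. By dominated convergence,
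\[
\sup_{s\ge\tau}\|f^{(s)}-f\|_\infty\le\sqrt2\sum_kp_k|f_k|\to0 .
\]
Apply \eqref{eq:bias} with $\zeta=\min(2,\alpha+\beta)$, together with the Cauchy--Schwarz inequality. The bias of $\langle\lambda_\tau,f\rangle$ is $O(\tau^{-1}+J^{-\zeta})$. This is $o(\tau^{-1/2})$, because $\zeta>\beta+1/2$. The centred part of $\sqrt\tau\langle\lambda_\tau,f\rangle$ is $\tau^{-1/2}\int f^{(\tau)}(\dd\xi-\tau\lambda^*\dd x)$. It tends to $N(0,v)$ by the central limit theorem for Poisson integrals.

For the posterior, \eqref{eq:mart} gives
\[
\sqrt\tau\langle\lambda_\infty-\lambda_\tau,f\rangle=\int_\tau^\infty\!\!\int\frac{\sqrt\tau}{s}f^{(s)}(y)\,M(\dd y,\dd s).
\]
This martingale has jumps of size $O(\tau^{-1/2})$. Its total predictable variation is
\[
\int_\tau^\infty\tau s^{-2}\langle\lambda_s,(f^{(s)})^2\rangle\,\dd s,
\]
which tends to $v$ in $L^1$ by \eqref{eq:risk}. So every sequence $\tau\to\infty$ has a subsequence along which, for almost all data, this convergence holds in conditional probability. Rebolledo's theorem states that square-integrable martingales with uniformly vanishing jumps, whose predictable variation at the terminal time tends to $v$ in probability, have terminal values tending to $N(0,v)$ (Andersen et al., 1993, Theorem II.5.1). We apply it conditionally on the data, after mapping $[\tau,\infty]$ to $[0,1]$. This proves the second limit.

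The centred and rescaled posterior quantiles therefore converge in probability to those of $N(0,v)$. Together with the first limit, this gives the coverage statement. \qed

\end{document}
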